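# Strided KV Caches for Fixed-Length Offloaded Generation: A Near-Optimal Layout and a Sharp Lower Bound for Short Strides

Claude

*Autonomous unpublished manuscript*

## Abstract

FlexGen's zig-zag schedule can spend up to twice the optimal weight I/O. Its diagonal schedule removes this factor, but was left unimplemented because pre-allocated contiguous key-value (KV) buffers cancel its memory savings. Later systems recover such savings through block tables or page mappings. We ask how far one can go when each cache is an immovable *strided view*, that is, an arithmetic progression of addresses.

We assume that every prompt has $s$ tokens and generates $n$ tokens, that nothing is recomputed, and that the cache memory has $M$ token-sized cells. Let $N=s+n$. Two strides, $1$ and $2s+n$, suffice to come within $N+1$ tokens per weight pass of the optimum. They therefore attain the optimal weight I/O asymptotically when $M\gg N^2$.

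Short strides behave differently. Let $B$ be the smaller of the stride limit and $\lfloor M/N\rfloor$. For fixed $q=n/N$ and $B\to\infty$ with $B\le n/\log n$, the least possible fraction of wasted memory is
$$\left(\frac{2q(3-q)}{3(2-q)^2}+o(1)\right)\frac{\log\log B}{\log B}.$$
Thus, for $M\approx N^\beta$, the waste changes from nearly inverse-logarithmic to polynomially small as $\beta$ crosses $2$.

## 1 Introduction

When a large language model does not fit on a GPU, its weights must be streamed through the GPU for every generated token. All prompts in a batch share this cost. The weight I/O per token is therefore governed by how many growing KV caches fit in memory together.

Sheng et al. (2023) analyze two schedules for this setting in FlexGen. The *zig-zag* schedule advances a block of prompts in lockstep and reserves each cache at its final size. The *diagonal* schedule staggers the prompts, so that short caches coexist with long ones. It is asymptotically I/O-optimal and up to twice as efficient. FlexGen implements only the former. Its Appendix A.2 explains that the latter needs efficient attention over non-contiguous memory.

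The established remedies add indirection, through a block table (Kwon et al., 2023) or virtual memory mappings (Prabhu et al., 2025). We study a much weaker kind of non-contiguity, in which the $i$-th entry of a cache sits at address $a+(i-1)\sigma$. Dense matrix routines already accept such operands through their leading-dimension argument.

The difficulty is that a cache acquires its cells one at a time but releases them all at once. A good layout must have many other caches ready to take those cells immediately, although each of them can only advance along a fixed progression. Our results assume equal, known lengths, with no copying or recomputation.

**(Contribution 1)** We construct the *band layout*, which runs the diagonal schedule in one pre-allocated array using two strides. It loses at most $N+1$ tokens per pass against any schedule with unrestricted placement, however large the memory is (Theorem 4.1).

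**(Contribution 2)** We prove a lower bound for all schedules and all choices of strides, when $B\le n/\log n$ and $n/N$ is fixed. A fraction of order $\log\log B/\log B$ of the memory must be wasted. For waste to vanish as the memory grows, the long stride of the band layout is thus necessary up to a factor $O(\log n)$.

**(Contribution 3)** We match this lower bound, including its leading constant, with a multiscale layout (Theorem 4.2). Together, the results locate a threshold at $M=N^{2+o(1)}$ (Corollary 4.3).

## 2 Related Work

On the **systems** side, PagedAttention (Kwon et al., 2023) nearly eliminates fragmentation through a table that the attention kernel consults. vAttention (Prabhu et al., 2025) keeps ordinary kernels and maps physical pages on demand. Our layouts use neither mechanism, but they rely on lengths being known in advance.

On the **scheduling** side, Feng et al. (2026) analyze staggered starts through memory-time area. Wu et al. (2026) show that evenly spaced starts of identical jobs leave less than one job's final size unused on average. In our notation, this is a waste below $N/M$. They also bound the number of starts in a time window, and our Lemma A.3 is a bound of that kind. Our multiscale layout packs backward in time, an idea used by Bao (2026) following Erzin et al. (2020). These works constrain total memory use and do not assign addresses.

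Address constraints are classical in **storage allocation and packing**. With $s=0$ and all strides equal to $+1$, our caches are essentially translates of one triangle, whose packing density is $2/3$ (Fáry, 1950; Rogers, 1951). Darte et al. (2005) study memory reuse through modular linear maps. Bender et al. (2026) give tight bounds for online allocation of fixed-size objects that may be split. Alon et al. (2026) pack arithmetic progressions without a time dimension.

The band layout borrows its addressing from band matrix storage (Anderson et al., 1999). It is also related to the rectangular full packed format (Gustavson et al., 2010), which joins two triangles into one dense array, and to the familiar transposition buffer that alternates row and column access. We know of no earlier bounds for growing caches with freely chosen strides.

## 3 Background: Weight I/O and the KV Cache

**Rounds and rows.** A *round* is one pass over the model weights. Round $t$ occupies the time interval $(t-1,t]$. As in FlexGen's computational graph, the work for one prompt is called a *row*. A row runs for $n\ge2$ rounds and generates one token in each. In its $k$-th round it holds cache entries $1,\dots,s+k$, where $s\ge0$.

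Put $N=s+n$ and $w=2s+n+1$. If a row ends at time $d$, its entry $i$ is held during $(d-\ell_i,d]$, where
$$\ell_i=\min\{n,\;N+1-i\},\qquad \sum_{i=1}^N\ell_i=\frac{nw}{2}.$$
Pausing a row cannot help, because an unpaused row with the same end time holds each entry for a subset of the time.

**Cost.** As in FlexGen's optimality analysis, we count weight I/O. Its cost per token is inversely proportional to the average number of tokens per round. Each entry occupies one of $M$ memory *cells*. Counting occupied cell-rounds shows that no schedule averages more than $2M/w$ tokens per round. The zig-zag schedule achieves $\lfloor M/N\rfloor$, which is about half as many when $n\gg s+1$.

## 4 Layout Strategy

### 4.1 Problem Formulation

A *strided layout* of horizon $T$ is a finite set of rows. Each row $r$ has an integer end time $d_r\in[n,T]$, an integer base $a_r$, and a nonzero integer stride $\sigma_r$. The constraints are:

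- Entry $i$ of row $r$ occupies cell $a_r+(i-1)\sigma_r\in\{0,\dots,M-1\}$ throughout $(d_r-\ell_i,d_r]$.
- No two entries occupy the same cell at the same time.

The *waste* of a layout is the fraction of its $MT$ cell-rounds that are idle. A layout with waste $\varepsilon$ averages $(1-\varepsilon)2M/w$ tokens per round. Its weight I/O per token is therefore $1/(1-\varepsilon)$ times the lower bound from Section 3.

Let $\varepsilon(M,S)$ be the infimum of the waste over all horizons and all layouts with every $|\sigma_r|\le S$. Here $S$ is a positive integer or $\infty$. Logarithms are natural.

### 4.2 Long Strides

**Band layout.** Divide the memory into $X=\lfloor M/w\rfloor$ lines of $w$ cells. Write $(x,p)$ for address $xw+p-1$, where $0\le x<X$ and $1\le p\le w$. A *lane* is a fixed progression of cells on which rows run back to back. There are two kinds:

- Lane $A_x$, for $0\le x<X$, stores entry $i$ at $(x,i)$. Its stride is $1$. Its rows end at the times $d\ge n$ with $d\equiv x\pmod n$.
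- Lane $V_y$, for $0\le y\le X-N$, stores entry $j$ at $(y+j-1,\;w+1-j)$. Its stride is $w-1=2s+n$. Its rows end at the times $d\ge n$ with $d\equiv y+s\pmod n$.

For $s=0$ and $n=3$, an interior line $x$ is used as follows.

| Round mod 3 | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| $x+1$ | $A_x$ | $V_{x-2}$ | $V_{x-1}$ | $V_x$ |
| $x+2$ | $A_x$ | $A_x$ | $V_{x-1}$ | $V_x$ |
| $x$ | $A_x$ | $A_x$ | $A_x$ | $V_x$ |

When an interior row ends, $n-1$ different lanes of the other kind each take one of its cells in the next round.

**Theorem 4.1.** *For all $s\ge0$, $n\ge2$ and $M\ge1$, the band layout is valid. After $n$ rounds it generates at least $2\lfloor M/w\rfloor-N+1$ tokens in every round. Consequently, for $S\ge2s+n$,*
$$\varepsilon(M,S)\le \frac{N(N+1)}{M}.$$

The proof is in Appendix A.2.

### 4.3 Short Strides

A row must fit in memory, so a small memory also limits the strides. The parameter
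$$B=\min\{S,\lfloor M/N\rfloor\}$$
covers both restrictions.

**Theorem 4.2.** *Fix the ratio $q=n/N\in(0,1]$. As $B\to\infty$, uniformly over $n,M,S$ with $B\le n/\log n$,*
$$\varepsilon(M,S)=(c_q+o(1))\frac{\log\log B}{\log B},\qquad c_q=\frac{2q(3-q)}{3(2-q)^2}.$$

Appendix A.3 proves the upper bound and Appendix A.4 proves the lower bound.

**Intuition.** Suppose that a growing row takes over cells after waits of only about $\varepsilon n$ rounds. It must then sweep across their previous owners quickly, so its stride must be about $1/\varepsilon$ times theirs. Successive owners of a cell can increase their strides in this way only about $\log B/\log(1/\varepsilon)$ times. The region must then restart from small strides.

A restart costs as much as filling an empty memory, which is a constant fraction of $n$ rounds. This suggests $\varepsilon\asymp\log(1/\varepsilon)/\log B$, and renewal theory supplies the constant. The band layout escapes the argument because its lanes cross in at most one cell.

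**Corollary 4.3.** *Fix $q$ and $\beta>1$, and let $M=\lfloor N^\beta\rfloor$ with $N\to\infty$. Then*
$$\varepsilon(M,\infty)=\begin{cases}\left(\dfrac{c_q}{\beta-1}+o(1)\right)\dfrac{\log\log N}{\log N},&\beta<2,\\[2ex] O(N^{2-\beta}),&\beta>2.\end{cases}$$

*Proof.* For $\beta<2$, apply Theorem 4.2 with $B\sim N^{\beta-1}$. For $\beta>2$, apply Theorem 4.1. ∎

Unrestricted placement has waste $O(N^{1-\beta})$ for every $\beta>1$ (Wu et al., 2026). The threshold is therefore caused by addressing alone.

## 5 Numerical Examples

The table gives tokens per round for $M=2^{20}$. The values come from the formulas above and are not measurements.

| $s$ | $n$ | Zig-zag | Band | Upper bound $2M/w$ |
|---|---|---|---|---|
| 0 | 256 | 4096 | 7905 | 8160.1 |
| 128 | 128 | 4096 | 5191 | 5447.1 |
| 512 | 32 | 1927 | 1441 | 1984.1 |

In the last case zig-zag is already nearly optimal, and the loss at the two ends of the band outweighs the gain.

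**Smaller cells.** Giving each attention head its own lane reduces that loss. Take 96 heads and $s=n=128$. With $X=241\cdot128$ lines, each residue modulo $128$ has at least $241+239=5\cdot96$ lanes. This supports 640 prompts with $0.42\%$ more memory than the lower bound. Zig-zag needs $33\%$ more.

## 6 Conclusion

For equal, known lengths and $M\gg N^2$, two fixed strides recover the full weight I/O advantage of the diagonal schedule. For $B\le n/\log n$ and fixed $n/N$, we determined the unavoidable loss to first order. We have not determined the waste for stride limits between $n/\log n$ and $2s+n$, or whether the additive loss in Theorem 4.1 is optimal. Our model does not account for the effect of strides on transfer bandwidth.

## A Appendix

### A.1 Notations

For $0\le z\le1$, put
$$u(z)=\min\{1,(1-z)/q\}.$$
Then $\ell_i=n\,u((i-1)/N)$. Let $U=u(z)$ for uniform $z$, so that $\mathbb E U^2=1-2q/3$. Define
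$$\mu=\mathbb EU=1-\frac q2,\qquad \kappa=1-\frac{\mathbb EU^2}{2\mu}=\frac{3-q}{3(2-q)}.$$
Note that $c_q=q\kappa/\mu$ and $N\mu=(w-1)/2$.

Let $W_k$ be the sum of $k$ independent copies of $U$, with $W_0=0$, and let $\nu(t)=\sum_{k\ge0}\Pr[W_k\le t]$. For a positive, non-lattice variable $U$ of finite variance, the renewal theorem gives $\nu(t)-t/\mu\to\mathbb EU^2/(2\mu^2)$ as $t\to\infty$ (Feller, 1971, Section XI.3). Hence
$$\mu\,\nu(f-1)=f-\kappa+o(1)\qquad(f\to\infty).\tag{1}$$

We also use Hoeffding's inequality. A sum of $k$ independent $[0,1]$-valued variables exceeds its mean by $\theta k$ or more with probability at most $e^{-2\theta^2k}$. The same bound holds for the lower tail.

### A.2 Proof of Theorem 4.1

Distinct $A$-lanes lie on distinct lines. Distinct $V$-lanes are also disjoint, since the position of a cell determines $j$ and its line then determines $y$.

Suppose that entry $i$ of $A_x$ and entry $j$ of $V_y$ share a cell. Then $x=y+j-1$ and $i+j=w+1$. Since $i,j\le N$, both indices are at least $s+2$. Therefore
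$$\ell_i+\ell_j=2(N+1)-(w+1)=n.$$
Modulo $n$, lane $A_x$ uses the cell during $(x-\ell_i,x]$. Lane $V_y$ begins to use it at time
$$y+s-\ell_j=y+j-1-n\equiv x,$$
so it uses the cell during $(x,x+\ell_j]$. These intervals are complementary modulo $n$, and the layout is valid.

There are at least $2X-N+1>2M/w-N-1$ lanes, all active after $n$ rounds. As the horizon grows, the waste tends to at most $(N+1)w/(2M)\le N(N+1)/M$. ∎

### A.3 Proof of Theorem 4.2: Upper Bound

Fix $\alpha\in(0,1)$ and set
$$\Lambda=\log B,\quad R=\lceil\Lambda\rceil,\quad L=\left\lfloor\frac{(1-\alpha)\Lambda}{q\log\Lambda}\right\rfloor,\quad f=\lfloor(1-\alpha)\mu L\rfloor.$$
For large $B$ we have $R\le n$ and $L+1\le\Lambda$. Also $L/R\to0$.

Partition the entry indices into *groups*. The indices $1,\dots,s$ form one group if $s>0$. The remaining indices form $R$ groups of consecutive indices, each of size $\lfloor n/R\rfloor$ or $\lceil n/R\rceil$.

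**Multiscale layout.** The procedure $\mathrm{Fill}(J,t)$ fills an interval $J$ of cells during $(0,t]$.

1. Let $\sigma=\lfloor |J|/N\rfloor$. If $\sigma=0$ or $t<n$, stop.
2. Place $\sigma$ rows of stride $\sigma$ and end time $t$, based at the first $\sigma$ cells of $J$. Their $i$-th entries fill the $i$-th run of $\sigma$ cells.
3. For each group, let $i$ be its first index and $J'$ the interval of cells holding its entries. Call $\mathrm{Fill}(J',t-\ell_i)$.

The result is valid because $\ell_i$ is nonincreasing in $i$. Since $M\ge NB$, we can split the memory into intervals with lengths between $NB/3$ and $NB$. Run $\mathrm{Fill}(J,nf)$ on each of them. All strides are then at most $B$.

**Counting rows.** Consider one such interval and put $m=|J|/N\ge B/3$. Index the recursive calls by sequences $v$ of groups. Let $t_v$ be the time argument of a call and $\sigma_v$ its stride, with $\sigma_v=0$ below a call that has run out of cells. Let $p_v$ be the product of the group sizes in $v$, each divided by $N$.

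A group of size $g$ changes the stride from $\sigma$ to $\lfloor\sigma g/N\rfloor$. By induction, $\sigma_v\ge mp_v-(k+1)$ at depth $k$. If $k\le L$ and $p_v\ge\Lambda^4/B$, this gives $\sigma_v\ge(1-\Lambda^{-2})mp_v$.

Choose independent uniform $z_1,z_2,\ldots\in(0,1)$. Let $v_k$ list the groups containing $\lceil Nz_1\rceil,\dots,\lceil Nz_k\rceil$. Then $\Pr[v_k=v]=p_v$, so the number of rows placed is at least
$$(1-\Lambda^{-2})\,m\sum_{k=0}^{L}\Pr\left[t_{v_k}\ge n,\;p_{v_k}\ge\Lambda^4/B\right].\tag{2}$$

We first bound $p_{v_k}$. Except with probability $e^{-\Omega(L)}$, at most $(1+\alpha)qL$ of $z_1,\dots,z_L$ exceed $1-q$. Each of these contributes a factor of at least $q/(2R)$ to $p_{v_L}$, and each other one contributes $1-q$. In that event
$$\log(1/p_{v_L})\le(1+\alpha)qL\log R+O(L)=(1-\alpha^2+o(1))\Lambda.$$
For large $B$, the condition on $p_{v_k}$ in (2) then holds for every $k\le L$.

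We next bound $t_{v_k}$. Step $k$ lowers the time by at most $n\,u(z_k)+\lceil n/R\rceil\le n(u(z_k)+2/R)$. Realize $W_k$ as $u(z_1)+\dots+u(z_k)$. For $k\le L$, we have $t_{v_k}\ge n$ whenever $W_k\le f-1-2L/R$. Moreover,
$$\sum_{k>L}\Pr[W_k\le f]\le\sum_{k>L}e^{-2\alpha^2\mu^2k}=o(1).$$
By (1), the sum in (2) is therefore at least
$$\nu(f-1-2L/R)-(L+1)e^{-\Omega(L)}-o(1)=\frac{f-\kappa-o(1)}{\mu}.$$

Each row occupies at least $nN\mu$ cell-rounds, out of $mN\cdot nf$ available. The waste is at most
$$\frac{\kappa+o(1)}{f}+\Lambda^{-2}=\left(\frac{c_q}{(1-\alpha)^2}+o(1)\right)\frac{\log\Lambda}{\Lambda}.$$
The error terms depend only on $q$, $\alpha$ and $B$. Since $\alpha$ is arbitrary, the upper bound follows. ∎

### A.4 Proof of Theorem 4.2: Lower Bound

#### A.4.1 From progressions to tiles

**Definition A.1.** A *tile* $r$ of width $h_r>0$ and end time $d_r$ is a set
$$\{(a\pm h_rz,\;t):\ 0<z<1,\ d_r-u(z)<t\le d_r\},$$
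for some real $a$ and one choice of sign. Its *span* $I_r$ is its projection to the address axis. At the address with coordinate $z$, it *arrives* at time $d_r-u(z)$. Its area is $\mu h_r$. A *packing* is a finite set of disjoint tiles in an axis-parallel rectangle that begins at time $0$.

**Lemma A.2.** *Suppose that a layout has waste $\varepsilon$ and all $|\sigma_r|\le D$, where $D<N/2$ is a positive integer. Then some packing with widths in $[1,D]$ leaves at most a fraction $\varepsilon+5D/N$ of its rectangle uncovered.*

*Proof.* Put $\gamma=1-2D/N$. Associate with row $r$ the region
$$\{(a_r+(D+\gamma Nz)\sigma_r,\;t):\ 0<z<1,\ d_r-\gamma n\,u(z)<t\le d_r\}.$$
It lies in $[0,M]\times[0,T]$. Choose an integer $\rho$ uniformly modulo $D!$, and keep the rows with $a_r\equiv\rho\pmod{|\sigma_r|}$.

Suppose that the regions of two kept rows $r,r'$ share a point $(x,t)$. Choose $x'\in\rho+|\sigma_r\sigma_{r'}|\mathbb Z$ with $|x'-x|\le|\sigma_r\sigma_{r'}|$. Then $x'=a_r+\xi\sigma_r$ for an integer $\xi$ within $D$ of $D+\gamma Nz$, where $z$ is the coordinate of $x$ in the region of $r$. Hence $0<\xi<N$, and
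$$\ell_{\xi+1}=\min\{n,N-\xi\}\ge\min\{n,\gamma N(1-z)\}\ge\gamma n\,u(z).$$
So $r$ occupies cell $x'$ at time $t$. By symmetry so does $r'$, a contradiction. The kept regions are therefore disjoint.

Row $r$ is kept with probability $1/|\sigma_r|$, and its region has area $\gamma^2|\sigma_r|nN\mu$. The expected covered fraction is thus
$$\gamma^2(1-1/w)(1-\varepsilon)\ge1-\varepsilon-5D/N.$$
Fix a value of $\rho$ that attains at least this much. Dividing addresses by $\gamma N$ and times by $\gamma n$ turns each kept region into a tile of width $|\sigma_r|$. ∎

In any packing, the tiles whose spans contain a given address occupy disjoint time intervals there, in the order of their end times. Since $\sup u=1$, this implies
$$I_r\subseteq I_{r'}\ \text{ and }\ d_{r'}<d_r\quad\Longrightarrow\quad d_r\ge d_{r'}+1.\tag{3}$$

#### A.4.2 The cost of a restart

**Lemma A.3.** *Consider disjoint tiles with spans in an interval of length $\lambda$ and end times in $[t_0+1,t_0+f]$. Their total area is at most $\lambda\mu\,\nu(f-1)$.*

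*Proof.* Take $t_0=0$. Let $G(y)=\Pr[U>y]$ for $y\ge0$, and $G(y)=0$ for $y<0$. At time $t$, tile $r$ covers length $h_rG(d_r-t)$. Thus
$$\sum_rh_rG(d_r-t)\le\lambda\qquad\text{for all }t.$$
Substitute $t=1+W_k$, multiply by the indicator of $W_k\le f-1$, take expectations, and sum over $k\ge0$. The right side becomes $\lambda\nu(f-1)$. Since $0\le d_r-1\le f-1$, the coefficient of $h_r$ becomes
$$\sum_{k\ge0}\Pr[W_k\le d_r-1<W_{k+1}]=1.$$
Hence $\sum_rh_r\le\lambda\nu(f-1)$. Multiplying by $\mu$ gives the claim. ∎

#### A.4.3 Recent predecessors are narrow

Fix a nonempty packing with widths in $[1,D]$. Let $H=\sum_rh_r$, let $Z$ be the uncovered area, and put
$$\delta=\frac{\log\log D}{\log D}.$$
Our goal is to prove that
$$Z/H\ge(q\kappa-o(1))\,\delta\qquad(D\to\infty),\tag{4}$$
uniformly over packings. Since $q\kappa<1$, we may assume that $Z/H\le\delta$.

A *site* is a pair $\omega=(r,x)$ with $x\in I_r$. Lebesgue measure divided by $H$ is a probability measure on sites. Under it, the coordinate $z(\omega)$ of $x$ in $r$ is uniform. Call a site *sloped* if $z(\omega)>1-q$.

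If $r'$ is the tile immediately before $r$ at address $x$, the *predecessor* of $\omega$ is $\pi\omega=(r',x)$. The *wait* of $\omega$ is the time from $d_{r'}$ until $r$ arrives at $x$. We set it to zero if there is no predecessor. We use three facts:

- The map $\pi$ is injective and preserves measure on its domain.
- The mean wait is at most $Z/H\le\delta$.
- We may assume that a site lacks a predecessor with probability at most $\delta$. To arrange this, stack enough copies of the packing in time, which preserves $Z/H$.

**Lemma A.4.** *Let $0<\eta<1/2$ and $\delta\le\eta^3$. Outside a set of probability at most $24\eta/q$, a site $(r,x)$ has a predecessor $(r',x)$ with $h_{r'}\le h_r/\eta$. If such a site is sloped, then also $h_{r'}\le\delta h_r/\eta^2$.*

*Proof.* Call $\omega$ *regular* if all of the following hold:

- It has a predecessor.
- Both $z(\omega)$ and $z(\pi\omega)$ lie in $(\eta,1-\eta)$.
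- $|z(\omega)-(1-q)|>\eta$.
- Its wait is at most $\delta/\eta$.

By Markov's inequality and a union bound, a site is irregular with probability at most $8\eta$.

Let $(r,x)$ be regular and sloped. Move $x$ a distance $\eta\min\{h_r,h_{r'}\}$ toward the $z=0$ end of $r$. The new address lies in $I_{r'}$ and in the sloped part of $r$. There $r$ arrives at least $\eta\min\{1,h_{r'}/h_r\}$ earlier than at $x$, and still no earlier than $d_{r'}$. Therefore $\eta\min\{1,h_{r'}/h_r\}\le\delta/\eta$. Since $\delta/\eta^2<1$,
$$h_{r'}\le\delta h_r/\eta^2\le\eta h_r.\tag{5}$$

Call a tile *good* if it has a regular site with coordinate in $(1-q,1-q/2)$. In any other tile, at least a fraction $q/2$ of the sites are irregular. Tiles that are not good thus carry probability at most $16\eta/q$.

It remains to show that $h_{r'}\le h_r/\eta$ when $r$ is good and $(r,x)$ is regular but not sloped. Suppose otherwise. Then $x$ is farther than $\eta h_{r'}>h_r$ from both ends of $I_{r'}$, so $I_r\subseteq I_{r'}$.

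Let $(r,y)$ be a site witnessing that $r$ is good, and let $(r'',y)$ be its predecessor. By (5), $h_{r''}\le\eta h_r$. Hence $r''\ne r'$ and $I_{r''}\subseteq I_r\subseteq I_{r'}$. Tile $r'$ precedes $r$ at $y$, so it also precedes $r''$ there. By (3), $d_{r''}\ge d_{r'}+1$.

Tile $r$ holds address $y$ for more than half a time unit, so $d_r\ge d_{r''}+1/2$. The wait at $(r,x)$ is then $d_r-1-d_{r'}\ge1/2$. This contradicts regularity, because $\delta/\eta\le\eta^2<1/2$. ∎

**Lemma A.5.** *For every $K\ge2$ and $\alpha\in(0,1)$, there is a constant $C=C(q,K,\alpha)$ such that the following holds for all sufficiently large $D$. With probability at least $q-\alpha$, a site $(r,x)$ satisfies:*

1. *$d_r\ge K$ and $C\delta h_r\ge1$.*
2. *Every tile $r'$ with $x\in I_{r'}$ and $d_r-K<d_{r'}<d_r$ has $h_{r'}\le C\delta h_r$.*

*Proof.* Put
$$k=\lceil8K/\alpha\rceil,\qquad\eta=\frac{\alpha q}{48k},\qquad C=\eta^{-k-1},$$
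and take $D$ large enough that $\delta\le\eta^3$. Write $\omega_j=\pi^j\omega=(r_j,x)$ where this is defined.

Each $\pi^j$ is injective and preserves measure. So, except with probability $24k\eta/q=\alpha/2$, the sites $\omega_0,\dots,\omega_{k-1}$ all exist and avoid the exceptional set of Lemma A.4. In that case $\omega_k$ exists as well.

We have $\Pr[U<\alpha/4]\le\alpha/4$. The expected number of $j<k$ for which $\omega_j$ exists and $u(z(\omega_j))<\alpha/4$ is thus at most $k\alpha/4$. This number exceeds $k/2$ with probability at most $\alpha/2$.

With probability at least $q-\alpha$, the site $\omega$ is sloped and neither exception occurs. Then
$$d_r-d_{r_k}\ge\sum_{j<k}u(z(\omega_j))\ge k\alpha/8\ge K.$$
Hence $d_r\ge K$, and every tile in item 2 is among $r_1,\dots,r_k$. Lemma A.4 gives
$$1\le h_{r_j}\le\delta\eta^{-j-1}h_r\le C\delta h_r\qquad(1\le j\le k),$$
which proves both items. ∎

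#### A.4.4 Counting restarts over all scales

Fix $\alpha>0$ with $3\alpha<q$ and $2\alpha/q<\kappa$. By (1), choose $K\ge2$ such that
$$\mu\nu(f-1)\le f-\kappa+\alpha\qquad\text{for all }f\ge K-1.$$
Let $C$ be the constant from Lemma A.5.

**Slabs.** For $\lambda\in[1,D]$, cut the address axis into open intervals of length $\lambda$, called *slabs*, using a uniformly random shift. A tile whose span meets a slab $J$ is a *wall* of $J$ if $J\subseteq I_r$. It is *inside* $J$ if $I_r\subsetneq J$. Otherwise it is *partial* in $J$.

Let $Y_\lambda$ be the total area that tiles cover within slabs where they are partial. A tile of width $h\le\lambda$ is partial with probability at most $h/\lambda$, and then contributes at most $h$. A wider tile is partial in at most two slabs and contributes at most $2\lambda$. Therefore
$$\int_1^D\mathbb EY_\lambda\,\frac{d\lambda}{\lambda}\le\sum_r2h_r\int_0^\infty\min\left\{\frac{h_r}{\lambda},\frac{\lambda}{h_r}\right\}\frac{d\lambda}{\lambda}=4H.\tag{6}$$

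**Each restart loses area.** Call $(r,J)$ a *restart* if $r$ is a wall of $J$, $\lambda\le\alpha h_r$, $d_r\ge K$, and no wall of $J$ ends in $(d_r-K,d_r)$.

Given a restart, let $t_0$ be the end time of the previous wall of $J$, or $0$ if there is none. Let $\Gamma$ be the region over $J$ between time $t_0$ and the arrival of $r$. Let $t_0+f$ be the supremum of the arrival times of $r$ over $J$. Then $f\ge K-1$. These arrival times vary by at most $\lambda/(qh_r)\le\alpha/q$, so $\Gamma$ has area at least $\lambda(f-\alpha/q)$.

No wall of $J$ meets $\Gamma$. An inside tile that meets $\Gamma$ precedes $r$, so it ends by time $t_0+f$. It ends no earlier than $t_0+1$, by (3) or because the rectangle begins at time $0$. By Lemma A.3, inside tiles cover at most $\lambda(f-\kappa+\alpha)$ of $\Gamma$.

The rest of $\Gamma$ is uncovered or covered by partial tiles. The regions $\Gamma$ of distinct restarts are disjoint. Writing $Q_\lambda$ for the number of restarts, we obtain
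$$Z+Y_\lambda\ge(\kappa-2\alpha/q)\,\lambda Q_\lambda.\tag{7}$$

**There are many restarts.** Let $J(x)$ be the slab containing $x$, ignoring the null set of cut points. For each shift, $\lambda Q_\lambda/H$ equals the probability that a random site $(r,x)$ makes $(r,J(x))$ a restart.

With probability at least $q-3\alpha$, a site satisfies both items of Lemma A.5 and has coordinate in $(\alpha,1-\alpha)$. For such a site, take any
$$\lambda\in(C\delta h_r,\;\alpha h_r)\subseteq[1,D].$$
Then $J(x)\subseteq I_r$. Every wall of $J(x)$ has $x$ in its span and width at least $\lambda>C\delta h_r$, so none ends in $(d_r-K,d_r)$. Thus $(r,J(x))$ is a restart, whatever the shift. It follows that
$$\int_1^D\mathbb E[\lambda Q_\lambda]\,\frac{d\lambda}{\lambda}\ge(q-3\alpha)H\log\frac{\alpha}{C\delta}.\tag{8}$$

Take expectations in (7), integrate against $d\lambda/\lambda$, and apply (6) and (8). This gives
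$$\frac ZH\log D+4\ge(\kappa-2\alpha/q)(q-3\alpha)\log\frac{\alpha}{C\delta}.$$
The last logarithm is $(1-o(1))\log\log D$. Since $\alpha$ can be taken arbitrarily small, (4) follows.

**Conclusion of the proof.** By (4), every packing with widths in $[1,D]$ leaves uncovered a fraction
$$\frac{Z}{\mu H+Z}\ge(c_q-o(1))\frac{\log\log D}{\log D}.$$
In a layout counted by $\varepsilon(M,S)$, every stride satisfies $|\sigma_r|\le\min\{S,(M-1)/(N-1)\}$. For large $B$ this is at most $2B$, and $2B<N/2$. Lemma A.2 with $D=2B$ now yields
$$\varepsilon(M,S)\ge(c_q-o(1))\frac{\log\log B}{\log B}-\frac{10B}{N}.$$
Finally, $B\le n/\log n$ implies $10B/N\le10/\log B$, which is absorbed in the error term. Together with Appendix A.3, this proves Theorem 4.2. ∎
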